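# The Moving Window Rule for Random Fields of Rescaled Gaussian Curves: a Dichotomy in Every Norm

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous étudions la règle de la fenêtre mobile pour un champ stationnaire α-mélangeant de courbes $X=SW$. Ici $W$ est un vecteur gaussien centré de dimension infinie dans un espace de Banach séparable, indépendant de l'échelle $S$ et de la classe, et la probabilité de chaque classe dépend continûment de $S$. Soit $\varphi$ la fonction de petites boules de $W$. Si $\varphi(b)-\varphi(2b)$ est à variation lente en zéro, la règle est consistante sous la condition d'entropie usuelle. Sinon, pour certains facteurs de lissage vérifiant cette condition, son erreur moyenne peut tendre vers toute valeur de $]0,1[$ alors que l'erreur de Bayes est nulle.

**Mots-clés.** Fenêtre mobile; condition de Besicovitch; petites boules; champ mélangeant; inconsistance.

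**Abstract.** We study the moving window rule trained on a stationary α-mixing field of curves $X=SW$. Here $W$ is an infinite-dimensional centered Gaussian vector in a separable Banach space, independent of the scale $S$ and of the label, and the class probabilities depend continuously on $S$. Let $\varphi$ be the small ball function of $W$. If $\varphi(b)-\varphi(2b)$ varies slowly at zero, the rule is consistent under the usual entropy condition. Otherwise, for some smoothing factors satisfying that condition, its mean error can tend to any value in $(0,1)$ while the Bayes error is zero. When $\varphi$ has the order of a power of $1/b$, no vanishing smoothing factor, even one chosen from the data, consistently recognizes the larger of two close scales as class 1. For Brownian motion in the uniform norm, this holds for all volatility ratios between $1$ and $\sqrt2$.

**Keywords.** Moving window rule; Besicovitch condition; small ball probabilities; mixing random field; inconsistency.

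## 1 Introduction

When a curve is recorded at each pixel of an image, two regions may differ only in the amplitude of the fluctuations. For Gaussian curves this should be an easy classification problem, since one curve determines its own amplitude; see Torrecilla et al. (2020). We ask when the moving window rule solves it.

Younso (n.d., 2018) proves that this rule is consistent for mixing functional random fields, extending Abraham et al. (2006). Besides conditions on dependence and entropy, he assumes a Besicovitch condition. Some such assumption is needed, as the counterexamples of Abraham et al. (2006) and Cérou and Guyader (2006) show; see also Preiss et al. (2021) and the recent account of Györfi et al. (2026). Those examples use measures or sets built for the purpose. For standard Gaussian models, Baíllo and Cuevas (2008) obtain consistency of nearest neighbors, and Gadat et al. (2020) show that convergence can be logarithmically slow.

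We show that the Besicovitch condition, and with it the conclusion of Younso's theorems, already fails for two Brownian motions with close volatilities. Our main result determines, in every norm, exactly which Gaussian vectors give rise to such a failure. A second criterion says when a large enough ratio of scales restores consistency.

The cause is that curves of slightly smaller scale fall near a query much more often than curves of its own scale. Related effects are known. Hall et al. (2005) show that nearest neighbors favor the class of smaller variance when the dimension grows and the sample size is fixed. In lossy coding, the best random codebook does not have the law of the source; see Dembo and Kontoyiannis (2002). The closest probabilistic work is that of Dereich (2003) and Dereich and Lifshits (2005) on the Gaussian measure of a small ball whose center is drawn from the same measure. The general bounds of the latter paper fix the logarithm of this probability only up to constant factors, which is too coarse to compare two scales. We make the comparison through differential inequalities in the two variances.

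## 2 Moving window rule for rescaled Gaussian curves

Let $(\mathcal E,\|\cdot\|)$ be a separable Banach space and $B_{x,b}$ the closed ball with center $x$ and radius $b$. A random field $\{(X_{\mathbf i},Y_{\mathbf i})\}_{\mathbf i\in\mathbb Z^N}$ with values in $\mathcal E\times\{0,1\}$ is observed on $\mathcal I_{\mathbf n}=\prod_{k}\{1,\dots,n_k\}$. Put $\hat{\mathbf n}=n_1\cdots n_N$, and let $\mathbf n\to\infty$ mean $\min_k n_k\to\infty$. The test pair $(X,Y)$ has the marginal law of the field and is independent of it. Write
$$T_y(x,b)=\#\{\mathbf i\in\mathcal I_{\mathbf n}:X_{\mathbf i}\in B_{x,b},\ Y_{\mathbf i}=y\}.$$
The moving window rule with smoothing factor $b=b(\mathbf n)$ is
$$g_{\mathbf n}(x)=\mathbb I\{T_1(x,b)>T_0(x,b)\}.$$
Its error probability given the training data is $L_{\mathbf n}$, and $L^*$ is the Bayes error. The rule is consistent if $\mathbb EL_{\mathbf n}\to L^*$. An inconsistent rule cannot be strongly consistent.

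Let $\mu$ be the law of $X$, and put
$$\eta(x)=\mathbb P(Y=1\mid X=x),\qquad \eta_b(x)=\frac1{\mu(B_{x,b})}\int_{B_{x,b}}\eta\,d\mu .$$
The Besicovitch condition, Assumption 3 in Younso (n.d.), is
$$\eta_b(X)\to\eta(X)\quad\text{in probability as }b\to0.\tag{1}$$

By tightness, there are totally bounded sets $\mathcal E_1\subset\mathcal E_2\subset\cdots$ whose union has $\mu$-measure one. Let $\mathcal N_k(\epsilon)$ be the $\epsilon$-covering number of $\mathcal E_k$. We call a deterministic smoothing factor *admissible* if it satisfies the conditions of Younso's consistency theorem:
$$b\to0\qquad\text{and}\qquad\mathcal N_k(b/2)/\hat{\mathbf n}\to0\quad\text{for each }k.$$

Let $W$ be a centered Gaussian vector in $\mathcal E$ with infinite-dimensional support. We may assume that this support is $\mathcal E$. Define
$$\varphi(b)=-\log\mathbb P(\|W\|\le b),\qquad\Delta(b)=\varphi(b)-\varphi(2b),\qquad \rho=\limsup_{b\to0}\frac{\Delta(b/2)}{\Delta(b)}.$$
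We shall see that $\Delta$ is nonincreasing. Thus $\rho\in[1,\infty]$, and $\rho=1$ means that $\Delta$ varies slowly at zero.

## 3 Hypotheses and results

The following two assumptions are in force throughout.

**Assumption A** The field is strictly stationary and $\alpha(t)\to0$ as $t\to\infty$. As in Younso (n.d.), $\alpha(t)$ is the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over events determined by two arbitrary sets of sites at distance at least $t$.

**Assumption B** $X=SW$, where $S>0$, the pair $(S,Y)$ is independent of $W$, and $q(\tau)=\mathbb P(Y=1\mid S=\tau)$ has a continuous version on $(0,\infty)$.

Choose continuous linear forms $\ell_j$ such that the $\ell_j(W)$ are independent standard normal variables. Then $S^2=\lim_m m^{-1}\sum_{j\le m}\ell_j(X)^2$ almost surely, so $\eta(X)=q(S)$.

The *two-scale model* $\mathcal M(\sigma,p)$, with $\sigma>1$ and $0<p<1$, is the special case
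$$\mathbb P(Y=1)=p,\qquad X=W\ \text{ if }Y=0,\qquad X=\sigma W\ \text{ if }Y=1.$$
Its Bayes error is zero.

**Theorem 1 (Dichotomy)**

(i) *If $\rho=1$, then for every law of $(S,Y)$ allowed by Assumption B, condition (1) holds and $\mathbb EL_{\mathbf n}\to L^*$ for every admissible smoothing factor.*

(ii) *If $\rho>1$, there is $\sigma_0>1$ such that, in each model $\mathcal M(\sigma,p)$ with $1<\sigma<\sigma_0$, some admissible smoothing factor gives $\mathbb EL_{\mathbf n}\to p$.*

The supremum of the limiting excess risk, over these laws and over admissible smoothing factors, is therefore either $0$ or $1$.

**Theorem 2 (Critical ratio)** *There is $\sigma^*\in[1,\infty]$, depending only on $W$ and the norm, such that (1) holds in $\mathcal M(\sigma,p)$ for $\sigma>\sigma^*$ and fails for $1<\sigma<\sigma^*$. For $\sigma>\sigma^*$ the rule is consistent for every admissible smoothing factor. Moreover,*
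$$\sigma^*=1\iff\rho=1,\qquad\qquad\sigma^*=\infty\iff\rho=\infty.$$
*If $\rho=\infty$, the conclusion of Theorem 1(ii) holds for all $\sigma>1$.*

Under a growth condition on $\varphi$, the failure does not depend on the smoothing factor. Say that the rule *collapses* in $\mathcal M(\sigma,p)$ if both of the following hold.

- $\mathbb EL_{\mathbf n}\to p$ for every deterministic $b\to0$.
- For every radius $\hat b$ that depends on $X$ and the training data and tends to zero in probability,
$$\mathbb P\big(T_1(X,\hat b)\ge\max\{1,T_0(X,\hat b)\}\ \big|\ Y=1\big)\to0.\tag{2}$$

In words, a query from class 1 sees an empty window or a strict majority of zeros. This covers the $k$-nearest neighbor rule with $k/\hat{\mathbf n}\to0$, when all points tied at the $k$-th distance vote.

**Theorem 3 (Failure for all vanishing smoothing factors)** *Suppose that*
$$\liminf_{b\to0}\varphi(b/L)/\varphi(b)>1\quad\text{for some }L>1.\tag{3}$$
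*Then there is $\sigma_0>1$ such that the rule collapses in $\mathcal M(\sigma,p)$ for all $1<\sigma<\sigma_0$ and all $p$.*

**Theorem 4 (Brownian curves)** *Let $W$ be standard Brownian motion on $[0,1]$.*

(i) *In the uniform norm, $\sqrt2\le\sigma^*<\infty$, and the rule collapses for $1<\sigma<\sqrt2$.*

(ii) *In the $L^2$ norm, $\sigma^*=2$, and the rule collapses for $1<\sigma<2$.*

(iii) *In the $L^2$ norm, let $S=2^{-J/2}$ and $Y=J\bmod 2$, where $J$ ranges over the nonnegative integers and takes each value with positive probability. Then $L^*=0$, but $\mathbb EL_{\mathbf n}\to1$ for every admissible smoothing factor.*

The value of $\rho$ can often be located from the order of $\varphi$, using the convexity recalled in Section 4.2.

- If $\varphi(b)\sim c\log^m(1/b)$, then $\rho=1$ by the monotone density theorem.
- If $\varphi(b)\asymp b^{-a}\log^m(1/b)$ with $a>0$, then (3) holds and $1<\rho<\infty$. This includes fractional Brownian motion in the uniform and $L^p$ norms; see Li and Shao (2001).
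- If $\varphi$ grows faster than every power of $1/b$, then $\rho=\infty$.

An independent field meets all of Younso's dependence conditions. For such a field, (1) is the only one of his Assumptions 1–3 that these examples violate. We do not determine the behavior at $\sigma=\sigma^*$, or the value of $\sigma^*$ in the uniform norm.

## 4 Proofs

### 4.1 From local averages to the rule

The first lemma is due to Bradley (1992, 1993). We recall his argument.

**Lemma 1** *There is $C_0$ such that, for all $\mathbf n$ and all Borel sets $A\subset\mathcal E\times\{0,1\}$, the number $T$ of training pairs in $A$ satisfies $\operatorname{Var}T\le C_0\mathbb ET$.*

*Proof.* Let $U,U'$ be the centered counts over two finite sets of sites at distance at least $t$, and let $r$ be their correlation. Sum $m$ translates of $(U,U')$ and move the translates infinitely far apart, so that they become independent. The indicators that the two sums are positive have covariance at most $\alpha(t)$ in absolute value. By the central limit theorem, this covariance tends to $(\arcsin r)/2\pi$ as $m\to\infty$. Hence $|r|\le2\pi\alpha(t)$.

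Fix an integer $t$ with $2\pi\alpha(t)\le1/2$, and let $I$ be the part of $\mathcal I_{\mathbf n}$ in one coset of $t\mathbb Z^N$. For every partition of $I$ in two, $\mathbb E(U+U')^2\le3\mathbb E(U-U')^2$. Averaging over all partitions bounds the variance of the count on $I$ by three times its mean. Summing over cosets gives $C_0=3t^N$. ∎

**Lemma 2**

(a) *Let $b$ be admissible, and suppose $\eta_b(X)\to\bar\eta$ in probability as $\mathbf n\to\infty$. Then*
$$\mathbb P\big(g_{\mathbf n}(X)\ne\mathbb I\{\bar\eta>1/2\},\ \bar\eta\ne1/2\big)\to0.$$
*In particular, (1) implies consistency.*

(b) *Let $x\in\mathcal E$ and $0<\epsilon\le1/16$. Let $A$ be an interval of radii, possibly a single point, on which $\eta_r(x)\le\epsilon$. Then*
$$\mathbb P\big(\exists r\in A:\ T_1(x,r)\ge\max\{1,T_0(x,r)\}\big)\le C_1\sqrt\epsilon,$$
*where $C_1$ depends only on $C_0$.*

*Proof.* (a) A ball of radius $b/2$ containing $x$ lies in $B_{x,b}$. Hence
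$$\mu\{x\in\mathcal E_k:\hat{\mathbf n}\mu(B_{x,b})\le M\}\le M\mathcal N_k(b/2)/\hat{\mathbf n},$$
and $\hat{\mathbf n}\mu(B_{X,b})\to\infty$ in probability. By Lemma 1 and Chebyshev's inequality given $X$,
$$\frac{T_1(X,b)-T_0(X,b)}{\hat{\mathbf n}\mu(B_{X,b})}\to2\bar\eta-1\quad\text{in probability}.$$
This proves the first assertion. The second follows because the excess risk is the integral of $|2\eta-1|$ over the set where $g_{\mathbf n}\neq\mathbb I\{\eta>1/2\}$.

(b) For $j\in\mathbb Z$, consider the radii $r\in A$ with $2^j\le\hat{\mathbf n}\mu(B_{x,r})<2^{j+1}$, if there are any. Let $T'$ count the points with label 1 in the union of these balls, and let $T''$ count all points in their intersection. Then $\mathbb ET'\le\epsilon2^{j+1}\le2^{j-3}$ and $2^j\le\mathbb ET''\le2^{j+1}$.

If the event occurs at one of these radii, then $T'\ge1$, which has probability at most $\epsilon2^{j+1}$. Also $T'\ge2^{j-2}$ or $T''\le2^{j-1}$, which has probability at most $C2^{-j}$ by Lemma 1. Summing $\min\{\epsilon2^{j+1},C2^{-j}\}$ over $j$ gives the bound. ∎

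### 4.2 Small balls with two variances

Let $W'$ be an independent copy of $W$, and let $\gamma$ be their law. For $v>0$, $s\ge0$, put
$$Z(v,s)=-\log\mathbb P\big(\|\sqrt v\,W'-\sqrt s\,W\|\le1\ \big|\ W\big).$$
For $s,u>0$, put
$$D_s(u)=Z(s/u^2,s)-Z(s,s).$$
If $\nu$ is the law of $S$, then
$$\eta_b(X)=\frac{\int q(\tau)e^{-D_s(S/\tau)}\,\nu(d\tau)}{\int e^{-D_s(S/\tau)}\,\nu(d\tau)},\qquad s=S^2/b^2.\tag{4}$$
In $\mathcal M(\sigma,p)$ this becomes
$$\frac{\eta_b(X)}{1-\eta_b(X)}=\frac p{1-p}\times\begin{cases}e^{-D_s(1/\sigma)}&\text{if }Y=0,\\ e^{D_s(\sigma)}&\text{if }Y=1.\end{cases}\tag{5}$$

We use the log-concavity, series expansion and Poincaré inequality of Gaussian measures; see Bogachev (1998). The measure of a ball is a positive log-concave function of its radius, hence continuous. We have $Z(s/u^2,s)=-\log\gamma(uB_{W,1/\sqrt s})$. This quantity is therefore continuous and nondecreasing in $s$, and
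$$u\mapsto D_s(u)\ \text{ is convex, with }D_s(1)=0.\tag{6}$$

Define
$$f(v)=Z(v,0)=\varphi(v^{-1/2}),\qquad F(v,s)=\mathbb EZ(v,s),\qquad G(v,s)=F(v,s)-f(v).$$
Cordero-Erausquin et al. (2004) proved that $t\mapsto\gamma_d(e^tK)$ is log-concave when $K\subset\mathbb R^d$ is symmetric and convex and $\gamma_d$ is the standard Gaussian measure. By the approximation at the end of the proof of Lemma 3, $t\mapsto f(e^t)$ is therefore convex. So $\Delta$ is nonincreasing, and
$$\kappa(v)=vf'_+(v)$$
is nondecreasing. It tends to infinity, because $\mathbb P(\|W\|\le b)=O(b^m)$ for every $m$. Since $\kappa(v/4)\log4\le\Delta(v^{-1/2})\le\kappa(v)\log4$, we have, as $v\to\infty$,
$$\rho=1\iff\frac{\kappa(2v)}{\kappa(v)}\to1,\qquad\qquad\rho<\infty\iff\frac{\kappa(2v)}{\kappa(v)}=O(1).\tag{7}$$

The next lemma is the main tool.

**Lemma 3** *Let $v,s>0$.*

(a) $\operatorname{Var}Z(v,s)\le2(s/v)\,G(v,s)$.

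(b) *For $v\le w\le v+s$,*
$$vG(v,s)\le wG(w,v+s-w)+\int_v^w\kappa(y)\,dy.$$
*Moreover,*
$$f(v+s)-f(v)\le G(v,s)\le\frac1v\int_v^{v+s}\kappa(y)\,dy\le\frac sv\,\kappa(v+s).\tag{8}$$

(c) *For $0<\delta\le1/4$,*
$$G(v,s)\ge c_\delta\,\frac sv\,\kappa(\delta^3s),\qquad c_\delta=\delta^{-1}\log\big[(1+\delta)(1-\delta^2)^2\big].$$
*Here $c_\delta>0$, and $c_\delta\to1$ as $\delta\to0$.*

(d) *For $w>s$,*
$$F(w,s)-F(s,s)\ge\int_s^w\frac{v-s}{2sv}\,\big[f(v+s)-f(v)\big]\,dv.$$

(e) *For $0<\delta\le1/4$ and $s/(1+\delta/2)\le w\le w'\le s$,*
$$F(w',s)-F(w,s)\ge\delta\int_w^{w'}\Big[\frac{G(v,s)}8-\frac{F(v,s)}{\log(1/\delta)-1}\Big]\frac{dv}v.$$

*Proof.* First let $W=\xi$ be standard Gaussian in $\mathbb R^d$, and let $K$ be the unit ball of the norm. Write $|\cdot|$ for the Euclidean norm and
$$V_v(x)=-\log\mathbb P(\sqrt v\,\xi\in x+K).$$
This function is even and convex, with minimum $f(v)$ at $0$. Differentiation gives
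$$v\nabla^2V_v(x)=I-\operatorname{Cov}(\xi\mid\sqrt v\,\xi\in x+K),\tag{9}$$
so $0\le\nabla^2V_v\le I/v$. Consequently,
$$\tfrac v2|\nabla V_v|^2\le V_v-f(v)\le x\cdot\nabla V_v,\qquad v|\nabla V_v|^2\le x\cdot\nabla V_v.\tag{10}$$
The first inequality follows by evaluating $V_v$ at $x-v\nabla V_v(x)$, and the second is convexity. For the third, write $\nabla V_v(x)=Ax$ with $A=\int_0^1\nabla^2V_v(tx)\,dt$, and use $vA^2\le A$.

Below, expectations are taken at $x=\sqrt s\,\xi$. Since $K$ is bounded, $V_v$ and its derivatives grow at most polynomially in $x$, locally uniformly in $v$. We may thus differentiate under the expectation. Put $Q=\frac12\mathbb E|\nabla V_v|^2$. Gaussian integration by parts and the heat equation for $e^{-V_v}$ give
$$\partial_sF=\frac1{2s}\mathbb E[x\cdot\nabla V_v]=\tfrac12\mathbb E\operatorname{tr}\nabla^2V_v,\qquad\partial_vF=\partial_sF-Q.\tag{11}$$
By (10),
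$$vQ\le G\le2s\,\partial_sF,\qquad vQ\le s\,\partial_sF.\tag{12}$$

(a) The Poincaré inequality gives $\operatorname{Var}Z\le2sQ\le 2sG/v$.

(b) Along a line $v+s=\text{const}$, we have $dF/dv=-Q\in[-G/v,0]$. The upper bound gives $F(v,s)\ge f(v+s)$. The lower bound gives $d(vG)/dv\ge-\kappa(v)$, which we integrate from $v$ to $w$. Taking $w=v+s$ completes (8).

(c) We use two standard bounds for shifted balls; see Kuelbs et al. (1994). Let $y$ be the point of $x+K$ nearest to the origin. For $z\in x+K$ we have $|z|^2\ge|z-y|^2+|y|^2$. Hence
$$V_v(x)\ge V_v(x-y)+\frac{|y|^2}{2v}\ge f(v)+\frac{|y|^2}{2v},$$
so $\mathbb E|y|^2\le2vG(v,s)$.

For $0<\epsilon<1$, the set $\epsilon x+K$ contains $\epsilon y+(1-\epsilon)K$. By symmetry of $K$ and Jensen's inequality, for all $w>0$,
$$V_w(\epsilon x)\le f\Big(\frac w{(1-\epsilon)^2}\Big)+\frac{\epsilon^2|y|^2}{2w}.$$
The left side has mean $F(w,\epsilon^2s)\ge f(w+\epsilon^2s)$. With $\epsilon=\delta^2$ and $w=\delta^3s$, we obtain
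$$f\big((1+\delta)w\big)-f\big(w/(1-\delta^2)^2\big)\le\delta\,\frac vs\,G(v,s).\tag{13}$$
The left side of (13) is at least $\delta c_\delta\kappa(w)$.

(d) For $v\ge s$, (11) and (12) give
$$\partial_vF\ge(1-s/v)\,\partial_sF\ge(1-s/v)\,\frac G{2s}.$$
Apply (8) and integrate.

(e) Let $h_1,\dots,h_d\in[0,1)$ be the eigenvalues of $v\nabla^2V_v(x)$. The gradient of $V_v$ is odd, so it has mean zero. The Poincaré inequality for its coordinates gives $2Q\le(s/v^2)\,\mathbb E\sum_i h_i^2$. If $1\le s/v\le1+\delta/2$, then
$$2v\,\partial_vF\ge\mathbb E\sum_i\Big(h_i-\frac svh_i^2\Big)\ge\frac\delta2\,\mathbb E\sum_ih_i-\delta\,\mathbb E\#\{i:h_i>1-\delta\}.\tag{14}$$
By (11) and (12), $\mathbb E\sum_i h_i=2v\,\partial_sF\ge G/2$.

To bound the last term, note that the conditional law in (9) has relative entropy $V_v(x)$ with respect to $\gamma_d$. Its covariance has eigenvalues $1-h_i$. Gaussian laws maximize entropy for a given covariance, so
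$$V_v(x)\ge\tfrac12\sum_i\big(-h_i-\log(1-h_i)\big)\ge\tfrac12\big(\log(1/\delta)-1\big)\,\#\{i:h_i>1-\delta\}.$$
Insert both bounds in (14) and integrate.

*Passage to infinite dimension.* Write $W=\sum_j\xi_je_j$, an almost surely convergent series with independent standard normal $\xi_j$ and linearly independent $e_j$. Truncate $W$ and $W'$ after $d$ terms. Spheres have $\gamma$-measure zero, so $f^{(d)}\to f$ pointwise and $Z^{(d)}(v,s)\to Z(v,s)$ almost surely.

By (8), $F^{(d)}(v,s)\le(1+s/v)f^{(d)}(v+s)$. Together with (a), this bounds $Z^{(d)}(v,s)$ in $L^2$. Thus $F^{(d)}\to F$, boundedly on compact sets. Now (a) passes to the limit by Fatou's lemma. Parts (b), (d), (e) and inequality (13) pass to the limit by bounded convergence and the identity $\int_v^w\kappa=wf(w)-vf(v)-\int_v^wf$. The last bound in (8), and (c), then follow from the monotonicity of $\kappa$. ∎

The next lemma shows that local averages are always asymptotically correct on the class of smaller scale.

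**Lemma 4** *For each $u<1$, $D_s(u)\to+\infty$ in probability as $s\to\infty$.*

*Proof.* Put $w=s/u^2$, $M=\mathbb ED_s(u)$ and $a(s)=s^{-1}\int_s^{2s}\kappa$. Then $a(s)\to\infty$, and $G(s,s)\le a(s)$ by (8). For $s\le v\le w$,
$$f(v+s)-f(v)=\int_0^s\frac{\kappa(v+y)}{v+y}\,dy\ge\frac s{w+s}\,a(s).$$
Lemma 3(d) gives $M\ge c\,a(s)$, where $c>0$ depends only on $u$. Also $G(w,s)\le M+G(s,s)=O(M)$. By Lemma 3(a), $\operatorname{Var}D_s(u)=O(M)$. Since $M\to\infty$, Chebyshev's inequality concludes the proof. ∎

### 4.3 Proof of Theorems 1 and 2

**Step 1: $\rho=1$.** By (7), $\kappa$ varies slowly. For every $u>0$, (8) and Lemma 3(c) give $G(s/u^2,s)/\kappa(s)\to u^2$. Also $[f(s/u^2)-f(s)]/\kappa(s)\to-2\log u$. The variances are $O(\kappa(s))$ by Lemma 3(a). Hence
$$D_s(u)/\kappa(s)\to I(u):=u^2-1-2\log u\quad\text{in probability}.$$
The function $I$ vanishes at $1$ and is positive elsewhere.

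Fix a value $\tau_0$ of $S$ in the support of $\nu$, and a sequence $b\to0$. Along a subsequence, the convergence above holds almost surely at all rational $u$. By convexity it is then locally uniform.

Given $0<\epsilon<1$, put $a=\min\{I(1-\epsilon),I(1+\epsilon)\}$. By (6), eventually $D_s\ge a\kappa(s)/2$ outside $(1-\epsilon,1+\epsilon)$. Eventually also $D_s\le a\kappa(s)/4$ on a fixed smaller neighborhood $U$ of $1$. Since $\nu\{\tau:\tau_0/\tau\in U\}>0$, the normalized weights in (4) concentrate at $\tau_0$. So $\eta_b(X)\to q(\tau_0)$ along the subsequence.

This proves (1). Lemma 2(a) gives Theorem 1(i).

**Step 2: $\rho<\infty$ and $\sigma$ large.** Put $R=\sigma^2$. By (8) and Lemma 3(c),
$$\mathbb ED_s(\sigma)\ge c_{1/4}R\,\kappa(s/64)-\kappa(2s)-\kappa(s)\log R.$$
By (7), for a sufficiently large fixed $R$ this exceeds $\kappa(2s)$ for all large $s$. The variance is $O(\kappa(2s))$. Hence $D_s(\sigma)\to+\infty$ in probability.

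In the next two steps we establish the property
$$D_{s_j}(\sigma)\to-\infty\ \text{ in probability, for some sequence }s_j\to\infty.\tag{15}$$

**Step 3: if $\rho=\infty$, (15) holds for every $\sigma>1$.** Put $R=\sigma^2$, $v=s/R$, $t=v+s$ and $\lambda=\sqrt{2R/(R+1)}>1$. Then $2s=\lambda^2t$, and
$$H(s):=f(2s)-f(v)\ge\kappa(\lambda t)\log\lambda.$$
By (7), $\kappa(\lambda t)/\kappa(t)$ is unbounded as $t\to\infty$. So $\kappa(t)=o(H(s))$ along some sequence $s_j\to\infty$. Along it, (8) gives
$$\mathbb ED_s(\sigma)\le R\kappa(t)-H(s)\sim-H(s).$$
It also gives $G(v,s)\le R\kappa(t)$ and $G(s,s)\le2[f(2s)-f(s)]\le2H(s)$. The variance is therefore $O(H(s))$, and (15) follows.

**Step 4: if $1<\rho<\infty$, (15) holds for $\sigma$ close to $1$.** Suppose, for a contradiction, that
$$\liminf_{s\to\infty}\mathbb ED_s(u)/\kappa(s)\ge0\quad\text{for every }u>1.\tag{16}$$
Write $g(w)=G(w,w)$. By (7) and (8), for large $w$,
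$$g(w)\le\int_0^1\kappa\big(w(1+r)\big)\,dr\le C\kappa(w).\tag{17}$$

Fix $0<\delta<1/2$, and put $\lambda=1+\delta$, $v=(1-\delta)w$ and $s=\lambda w$. Since $v+s-w=w$, Lemma 3(b) gives
$$F(v,s)\le f(v)+\frac{g(w)+f(w)-f(v)}{1-\delta}\le f(w)+\lambda g(w)+(2C+4)\delta^2\kappa(w).$$
Here we used $f(w)-f(v)\le2\delta\kappa(w)$. By (16) with $u^2=s/v$, we have $F(s,s)\le F(v,s)+\delta^2\kappa(w)$ for large $w$. Thus, for $w\ge w_0(\delta)$,
$$g(\lambda w)+f(\lambda w)-f(w)\le\lambda g(w)+C'\delta^2\kappa(w),\tag{18}$$
where $C'$ does not depend on $\delta$.

Fix $L>4$ and take $\lambda=L^{1/m}$ with $m$ large. Apply (18) at $\lambda^jw$, multiply by $\lambda^{-j-1}$, and sum over $0\le j<m$. The terms in $g$ telescope. Since $g\ge0$, we obtain
$$\frac1\lambda\int_1^L\frac{\kappa(wy)}{y^2}\,dy\le\sum_{j<m}\frac{f(\lambda^{j+1}w)-f(\lambda^jw)}{\lambda^{j+1}}\le g(w)+C'\delta\,\kappa(Lw).$$
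Now $\kappa(Lw)=O(\kappa(w))$, and $\delta$ can be arbitrarily small. Therefore
$$\int_1^L\frac{\kappa(wy)}{y^2}\,dy\le g(w)+o(\kappa(w)).$$
Substitute $y=1/(1-r)$ and use (17):
$$\int_0^{1-1/L}\Big[\kappa\Big(\frac w{1-r}\Big)-\kappa\big(w(1+r)\big)\Big]dr\le\frac{\kappa(2w)}L+o(\kappa(w)).$$
The integrand is nonnegative, and it is at least $\kappa(4w)-\kappa(2w)$ when $r\ge3/4$. Hence
$$\limsup_{w\to\infty}\frac{\kappa(4w)}{\kappa(2w)}\le1+\frac4{L-4}.$$
Letting $L\to\infty$ gives $\rho=1$, a contradiction.

So (16) fails. There are $\sigma_0>1$, $c>0$ and $s_j\to\infty$ with $\mathbb ED_{s_j}(\sigma_0)\le-c\kappa(s_j)$. The variance is $O(\kappa(s_j))$, so (15) holds for $\sigma_0$. By (6) it holds for all $1<\sigma\le\sigma_0$.

**Step 5: conclusion.** Suppose that (15) holds, and put $b_j=\sigma/\sqrt{s_j}$. By (5) and Lemma 4, $\eta_{b_j}(X)\to0$ in probability. Let $b(\mathbf n)=b_j$, where $j$ is the largest integer not exceeding $\hat{\mathbf n}$ with $\mathcal N_j(b_j/2)\le\sqrt{\hat{\mathbf n}}$, and $j=1$ if there is none. Then $j\to\infty$, and this smoothing factor is admissible. Lemma 2(a) gives $\mathbb P(g_{\mathbf n}(X)=0)\to1$, so $\mathbb EL_{\mathbf n}\to p$. With Steps 3 and 4, this proves Theorem 1(ii) and the last assertion of Theorem 2.

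By (5) and Lemma 4, condition (1) holds in $\mathcal M(\sigma,p)$ exactly when $D_s(\sigma)\to+\infty$ in probability. By (6), this property passes from $\sigma$ to every larger ratio. Let $\sigma^*$ be the infimum of the ratios $\sigma>1$ that have it, with $\inf\emptyset=\infty$. Consistency above $\sigma^*$ follows from Lemma 2(a). Step 1 gives $\sigma^*=1$ if $\rho=1$. Steps 2 and 4 give $1<\sigma^*<\infty$ if $1<\rho<\infty$. Step 3 gives $\sigma^*=\infty$ if $\rho=\infty$. ∎

### 4.4 Proof of Theorem 3

**Lemma 5** *If $D_s(\sigma)\to-\infty$ almost surely, the rule collapses in $\mathcal M(\sigma,p)$. This is the case when*
$$\limsup_{s\to\infty}F(s/\sigma^2,s)/F(s,s)<1.\tag{19}$$

*Proof.* By (5), $\eta_r(X)\to0$ almost surely on $\{Y=1\}$ as $r\to0$. Given a small $\epsilon$, choose $r_0$ with
$$\mathbb P\Big(\sup_{r\le r_0}\eta_r(X)>\epsilon\ \Big|\ Y=1\Big)<\epsilon.$$
Apply Lemma 2(b), conditionally on $(X,Y)$, with $A=(0,r_0]$. The probability in (2) is at most $\epsilon+C_1\sqrt\epsilon+o(1)$, which proves (2).

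For deterministic $b\to0$, Lemma 4 shows that $\eta_b(X)\to0$ in probability on $\{Y=0\}$ as well. Lemma 2(b) with $A=\{b\}$ then gives $\mathbb P(g_{\mathbf n}(X)=1)\to0$. Hence $\mathbb EL_{\mathbf n}\to p$.

Now suppose that the ratio in (19) is eventually below some $\theta<1$. Choose $a>1$ with $a\theta<1$. The function $F(s,s)$ is continuous, nondecreasing and unbounded, so for large $j$ there is $s_j$ with $F(s_j,s_j)=a^j$. By Lemma 3(a), $Z(s_j,s_j)$ and $Z(s_j/\sigma^2,s_j)$ have variances $O(a^j)$. By Chebyshev's inequality and the Borel–Cantelli lemma, they differ from their means by $o(a^j)$ almost surely. For $s_j\le s\le s_{j+1}$, monotonicity gives
$$D_s(\sigma)\le Z(s_{j+1}/\sigma^2,s_{j+1})-Z(s_j,s_j)\le(a\theta-1+o(1))\,a^j\to-\infty.\qquad∎$$

Assume (3). For large $v$,
$$\kappa(v)\ge\frac{f(v)-f(v/L^2)}{\log L^2}\ge cf(v),$$
with $c>0$. For $s\ge v$, (8) gives $G(v,s)\ge\kappa(v)\log2$. So there is $c_1>0$ such that $G(v,s)\ge c_1F(v,s)$ whenever $s\ge v$ and $v$ is large.

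Choose $\delta\le1/4$ with $\log(1/\delta)-1\ge16/c_1$, and put $\sigma_0=\sqrt{1+\delta/2}$. For large $s$, the bracket in Lemma 3(e) is at least $c_1F(v,s)/16$. In particular, $F(\cdot,s)$ is nondecreasing on $[s/\sigma_0^2,s]$. A second application of Lemma 3(e) gives, for $1<\sigma<\sigma_0$,
$$F(s,s)\ge\Big(1+\frac{\delta c_1}{16}\log\sigma^2\Big)F(s/\sigma^2,s).$$
Thus (19) holds. ∎

### 4.5 Proof of Theorem 4

(i) In the uniform norm, $f(v)\sim c_0v$ with $c_0=\pi^2/8$. So $\rho=4$ and $\sigma^*<\infty$. Dereich and Lifshits (2005, Theorem 6.1) proved that $-b^2\log\gamma(B_{W,b})$ converges almost surely to a finite positive constant as $b\to0$. Since $\operatorname{Var}Z(s,s)=O(s)$, the ratio $G(s,s)/(c_0s)$ has a limit $a$.

Integration by parts gives $\int_v^w\kappa=c_0(w^2-v^2)/2+o(w^2)$ for $w\ge v\to\infty$. By (8), $a\le3/2$. Put $R=\sigma^2$ and $s=Rv$, and apply Lemma 3(b) with $w=(1+R)v/2$:
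$$\begin{aligned}\limsup_{v\to\infty}\frac{F(v,s)-F(s,s)}{c_0v}&\le\frac12+\Big(a+\frac12\Big)\frac{(1+R)^2}4-(1+a)R\\&=\Big(a+\frac12\Big)\frac{(R-1)^2}4-\frac{R-1}2\\&\le\frac{(R-1)(R-2)}2.\end{aligned}$$
This is negative for $1<R<2$, so (19) holds. Lemma 5 gives collapse and $D_s(\sigma)\to-\infty$. Hence $\sigma^*\ge\sqrt2$.

(ii) The case $u=1$ of the following asymptotics is due to Dereich (2003). The covariance eigenvalues are $\lambda_j=\pi^{-2}(j-1/2)^{-2}$. Let $\xi_j$ be the standardized coordinates of $W$, and put $U=\|W'-uW\|^2$. Then
$$-\log\mathbb E\big[e^{-tU/2}\mid W\big]=\frac12\sum_j\log(1+t\lambda_j)+\frac{u^2}2\sum_j\frac{t\lambda_j}{1+t\lambda_j}\,\xi_j^2.$$
The first sum equals $\log\cosh\sqrt t$. The weights in the second decrease in $j$, are at most one, and add up to $\frac12\sqrt t\tanh\sqrt t$. By Abel summation and the strong law of large numbers, the right side is almost surely equivalent to $(2+u^2)\sqrt t/4$.

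De Bruijn's Tauberian theorem (Bingham et al., 1987, Theorem 4.12.9) says that $-\log\mathbb Ee^{-tU/2}\sim A\sqrt t$ as $t\to\infty$ implies $-\log\mathbb P(U\le r^2)\sim A^2/(2r^2)$ as $r\to0$. Apply it given $W$, with $r^2=u^2/s$. For each $u>0$,
$$\frac{D_s(u)}s\to\frac{(u+2/u)^2-9}{32}\quad\text{almost surely}.\tag{20}$$
The limit is negative for $1<u<2$ and positive for $u>2$. So $\sigma^*=2$, and Lemma 5 gives collapse below $2$.

(iii) The label is a function of $S$, so $L^*=0$. In (4), the ratio $u=S/\tau$ is an integer power of $\sqrt2$. It equals $\sqrt2$ at the scale with index $J+1$. By (20), $D_s(\sqrt2)\sim-s/32$ and $D_s(2)=o(s)$. By (6), for large $s$ and all $u\notin(1,2)$,
$$D_s(u)\ge\min\{0,D_s(2)\}=o(s).$$
The weights in (4) thus concentrate on the index $J+1$, whose label is $1-Y$. Hence $\eta_b(X)\to1-Y$ almost surely, and Lemma 2(a) gives $\mathbb EL_{\mathbf n}\to1$. ∎

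## Bibliographie

[1] Abraham, C., Biau, G. and Cadre, B. (2006). On the kernel rule for function classification. *Ann. Inst. Statist. Math.*, 58, 619–633.

[2] Baíllo, A. and Cuevas, A. (2008). Supervised functional classification: a theoretical remark and some comparisons. arXiv:0806.2831.

[3] Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). *Regular Variation*. Cambridge University Press.

[4] Bogachev, V.I. (1998). *Gaussian Measures*. American Mathematical Society.

[5] Bradley, R.C. (1992). On the spectral density and asymptotic normality of weakly dependent random fields. *J. Theoret. Probab.*, 5, 355–373.

[6] Bradley, R.C. (1993). Equivalent mixing conditions for random fields. *Ann. Probab.*, 21, 1921–1926.

[7] Cérou, F. and Guyader, A. (2006). Nearest neighbor classification in infinite dimension. *ESAIM: PS*, 10, 340–355.

[8] Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 214, 410–427.

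[9] Dembo, A. and Kontoyiannis, I. (2002). Source coding, large deviations, and approximate pattern matching. *IEEE Trans. Inform. Theory*, 48, 1590–1615.

[10] Dereich, S. (2003). Small ball probabilities around random centers of Gaussian measures and applications to quantization. *J. Theoret. Probab.*, 16, 427–449.

[11] Dereich, S. and Lifshits, M.A. (2005). Probabilities of randomly centered small balls and quantization in Banach spaces. *Ann. Probab.*, 33, 1397–1421.

[12] Gadat, S., Gerchinovitz, S. and Marteau, C. (2020). Optimal functional supervised classification with separation condition. *Bernoulli*, 26, 1797–1831.

[13] Györfi, L., Pestov, V.G., Walk, H. and Weiss, R. (2026). On k-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

[14] Hall, P., Marron, J.S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. B*, 67, 427–444.

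[15] Kuelbs, J., Li, W.V. and Linde, W. (1994). The Gaussian measure of shifted balls. *Probab. Theory Related Fields*, 98, 143–162.

[16] Li, W.V. and Shao, Q.-M. (2001). Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics*, 19, 533–597.

[17] Preiss, D., Riss, E. and Tišer, J. (2021). A set of positive Gaussian measure with uniformly zero density everywhere. *J. Eur. Math. Soc.*, 23, 2439–2466.

[18] Torrecilla, J.L., Ramos-Carreño, C., Sánchez-Montañés, M. and Suárez, A. (2020). Optimal classification of Gaussian processes in homo- and heteroscedastic settings. *Stat. Comput.*, 30, 1091–1111.

[19] Younso, A. (n.d.). Kernel classification rule for functional random fields. Short paper, Damascus University.

[20] Younso, A. (2018). On the consistency of kernel classification rule for functional random field. *Journal de la Société Française de Statistique*, 159, No. 1, 68–87.
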